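# The number of layers needed to retain all information on the marks of a thinned Poisson process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a marked Poisson process that is thinned by $k$ consecutive absorbing layers, as in a multilayer neutron detector. We ask when the $k$ counts can be asymptotically equivalent, in Le Cam's sense, to the exact absorption depths. The marks are attenuation coefficients in a fixed interval $[1,b]$, and the expected number $n\to\infty$ of particles is known. For an arbitrary mark distribution, equivalence is possible if and only if $k/(\log n)^{5/4}\to\infty$. For $s\to\infty$ marks with decreasing probabilities the threshold is $\min(s,\log n)^{5/4}$, with no separation assumption. Thicknesses proportional to $1,3,5,\dots$ attain these thresholds, while identical layers raise the exponent to $2$. Without the order restriction the threshold for $s$ marks is unchanged if $b<2$. If $b>2$ and $s\le\log n$, it becomes $s^{1/4}\log n$, up to a factor $(\log\log n)^6$.

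## 1. Introduction

In a multilayer neutron detector a beam passes through $k$ absorbing layers, and the data are the numbers of neutrons stopped in each layer. Since absorption depends on wavelength, the counts carry information about the wavelength distribution. Anevski and Pastukhov [2] model the beam as a marked Poisson process with $s$ wavelengths. With $k=2s-1$ identical layers, they obtain an asymptotically normal maximum likelihood estimator from a system of equations solved by Ramanujan [17]. They also treat the order restriction that the proportions decrease with the wavelength.

Their result says how many layers identify the spectrum. To decide whether further layers are worth building, one must also know how much is lost by recording only the layer in which a neutron stops. We therefore compare the detector with an ideal instrument that records every absorption depth exactly. We use Le Cam's deficiency [10], which covers all decision problems with bounded loss at once.

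Suppose that the attenuation coefficients lie in a fixed interval $[1,b]$ and that the expected number $n$ of neutrons is known. We prove that, as $n$ and $s$ tend to infinity, the deficiency can be made to vanish if and only if $k$ grows faster than the following thresholds.

| Spectra | Freely chosen thicknesses | Identical layers |
|---|---|---|
| arbitrary | $(\log n)^{5/4}$ | $(\log n)^2$ |
| at most $s$ marks, decreasing proportions | $\min(s,\log n)^{5/4}$ | $\min(s,\log n)^2$ |
| at most $s$ marks, $b<2$ | $\min(s,\log n)^{5/4}$ | $\min(s,\log n)^2$ |

For $b>2$ the order restriction changes the answer. Without it, and for $2\le s\le\log n$, the threshold lies between $s^{1/4}\log n$ and $s^{1/4}\log n\,(\log\log n)^6$. Thus a detector of fixed size can be nearly ideal at all large exposures for ordered spectra, whereas this fails for two unordered wavelengths.

The ideal instrument gives the exponential mixture model of Jewell [8], for which minimax rates are studied in [19]. Optimal grouping for a single exponential law is classical, cf. [9]. Grouping is also a standard step in proofs of asymptotic equivalence over Hölder classes, cf. [4, 5, 11, 18], where the number of cells grows as a power of $n$. We know of no earlier determination of the necessary number of cells for exponential mixtures.

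The exponent $5/4$ can be understood as follows. The model has about $D=\min(s,\log n)$ effective parameters; see [16] for a logarithmic effective dimension in mixtures. Well placed layers lose a fraction $(D/k)^2$ of the information in a typical direction. A $D$-dimensional normal experiment tolerates a relative loss $o(D^{-1/2})$. This last fact, and its proof by Bayes risks, are known from the comparison of normal experiments and from sample amplification, cf. [3, 6].

The difficulty is to make this reasoning uniform. Marks may collide, so the model is not regular, cf. [7]. The intensity also falls from order $n$ to below one, at a rate that depends on the unknown spectrum. Our main tool is a weighted sampling inequality that holds uniformly over all spectra.

Section 2 describes the experiments. In Section 3 we reconstruct the ideal data from the counts, which gives the upper bounds of Theorem 3.7. In Section 4 we derive lower bounds and obtain the table above in Theorem 4.3. Section 5 treats unordered spectra, and Section 6 discusses the results.

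## 2. Motivation and description of the experiments

A neutron with attenuation coefficient $\mu$ is absorbed at an exponentially distributed depth with rate $\mu$. The coefficient increases with the wavelength, and we use it as the mark. Its distribution $Q$, the spectrum, is supported in a fixed compact interval. After a choice of unit this interval is $[1,b]$, with $b>1$. The absorption depths form a Poisson process on $[0,\infty)$ with law $P_Q$ and intensity
$$\lambda_Q(x)=n\int\mu e^{-\mu x}\,dQ(\mu).$$
Note that $ne^{-bx}\le\lambda_Q(x)\le bne^{-x}$, and that the derivative of $\log\lambda_Q$ lies in $[-b,-1]$.

A detector is a sequence $0=x_0<x_1<\dots<x_k$. It records the independent Poisson counts in the layers $I_i=(x_{i-1},x_i]$, and we denote their joint law by $P_Q'$. For an interval $J$ we write $X_J$ for the count and $m_J(Q)=\int_J\lambda_Q$ for its mean. If $x_i=ix_1$ and $Q=\sum_rq_r\delta_{\mu_r}$, then
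$$m_{I_i}(Q)=n\sum_rq_r(1-p_r)p_r^{i-1},\qquad p_r=e^{-\mu_rx_1},$$
which is the model of [2].

The deficiency of a detector over a class $\mathcal Q$ is
$$\delta=\inf_K\sup_{Q\in\mathcal Q}\|KP_Q'-P_Q\|,$$
where $K$ ranges over Markov kernels and $\|\cdot\|\in[0,1]$ is the total variation distance. We call the supremum the *error* of $K$. If $\delta<\epsilon$, any procedure based on exact depths can be matched by one based on counts, with risk within $\epsilon$ for every loss with values in $[0,1]$. Let $\delta_k$ be the infimum of $\delta$ over detectors with at most $k$ layers. Let $\delta_k^=$ be the corresponding infimum over detectors with identical layers.

Let $\mathcal Q_s$ consist of the spectra with at most $s$ atoms $\mu_1<\mu_2<\cdots$. Let $\mathcal Q_s^\downarrow$ be the subclass with $q_1\ge q_2\ge\cdots$, which is the order restriction of [2]. In Sections 3 and 4 we consider three classes:

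- **(A)** all spectra on $[1,b]$, with $D=\log n$;
- **(B)** $\mathcal Q_s^\downarrow$, with $D=\min(s,\log n)$;
- **(C)** $\mathcal Q_s$ when $b<2$, with $D=\min(s,\log n)$.

Positive constants $c,C$ depend only on $b$ and may change from line to line. We take $D$ large, and $o(1)$ denotes a quantity that tends to zero as $D\to\infty$, uniformly in the other variables. We put $\langle t\rangle=1+|t|$.

We use the following normal approximation. If $X$ is Poisson with mean $m$ and $U$ is an independent uniform variable on $(-1/2,1/2)$, then $\|\mathcal L(X+U)-N(m,m)\|\le C/\sqrt m$, cf. [13, Theorem 3.1]. Hence, for $R\ge1$,
$$|m-m^0|\le R\sqrt{m^0}\quad\Longrightarrow\quad\|\mathcal L(X+U)-N(m,m^0)\|\le CR/\sqrt{m^0}.\tag{1}$$
Rounding reverses this transformation with the same error.

We also use Nussbaum's localisation device [12].

**Lemma 2.1.** *Let $(P_\vartheta')$ be obtained from an experiment $(P_\vartheta)$ by observing a statistic. Let $\hat\vartheta$ be an estimator based on that statistic, with countably many values. Suppose that kernels $K_{\vartheta_0}$ satisfy $E_\vartheta\|K_{\hat\vartheta}P_\vartheta'-P_\vartheta\|\le\epsilon$ for all $\vartheta$. Then two independent observations from $P'_\vartheta$ can be transformed into two from $P_\vartheta$ with error at most $2\epsilon$.*

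**Proof.** Transform the second observation, with $\hat\vartheta$ computed from the first. The resulting pair is within $\epsilon$ of $P'_\vartheta\otimes P_\vartheta$. Then transform the first observation, with $\hat\vartheta$ computed from the new second one. $\square$

## 3. A sufficient number of layers

Binomial thinning splits the counts into two independent halves. Until Theorem 3.7 we work with one half and let $n$ denote its exposure, so that $2n\ge e^D$. There are two cases:

- **Case I:** $D=\log(2n)$, and $\mathcal Q$ is any class of spectra.
- **Case II:** $D=s$, and $\mathcal Q$ is (B) or (C).

### 3.1. Exponential sums and a sampling inequality

The first lemma needs no separation of the rates.

**Lemma 3.1.** *Let $h(x)=\sum_{r=1}^pc_re^{-\mu_rx}$, where $0<\alpha\le\mu_r\le b$, and let $0<\eta\le1/2$. Then*
$$|h(x)|\le C(\eta,b)^p\,e^{-(\alpha-\eta)x}\sup_{[0,\infty)}|h|,\qquad x\ge0.$$

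**Proof.** The Laplace transform $F(z)=\sum_rc_r/(z+\mu_r)$ is bounded by $\sup|h|$ on the line $\operatorname{Re}z=1$. The product $B(z)=\prod_r(z+\mu_r)/(z-2-\mu_r)$ has modulus one there. Since $FB$ is analytic to the left of the line and vanishes at infinity, $|F|\le\sup|h|/|B|$ in that half-plane. On the curve at distance $\eta$ from $[-b,-\alpha]$ we have $1/|B|\le((2b+3)/\eta)^p$. Integration of $F(z)e^{zx}/(2\pi i)$ over this curve gives the result. $\square$

We now change variable to $t=\sqrt{Dx}$. Let $A\ge3$ and $\sigma$ be constants, to be fixed in Lemma 3.3, and put
$$T=AD,\qquad\tau=\sqrt A\,D,\qquad t_i=\sqrt{Dx_i},\qquad w_i=t_i-t_{i-1}.$$
We use the same name for an interval in the two variables. Its *width* is measured in $t$, and its length $|J|$ is measured by $dx=2t\,dt/D$. In this section primes denote derivatives in $t$.

Call a detector *admissible* if $x_k=T$, $k\le D^3$ and
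$$D^{-3}\le w_i\le\sqrt A\,\log^{-6}D+\varepsilon_0/\langle t_i\rangle,\tag{2}$$
where $\varepsilon_0$ is a sufficiently small constant. We continue the partition beyond $\tau$ by unobserved cells $I_{k+1},I_{k+2},\dots$ of width $1/D$. A *block* is a union of consecutive cells.

Fix a spectrum $Q_0$ with intensity $\lambda_0$. For $\Lambda\ge1$ put
$$W(t)=W_\Lambda(t)=\big(\lambda_0(\min(t^2/D,T))+\Lambda\big)^{1/2},\qquad\theta_J(H)=\frac{\int_JH\,dx}{(\int_JW^2dx)^{1/2}}.$$
Let $\mathcal B$ be the space of real even functions whose Fourier transform is integrable and supported in $[-\sigma,\sigma]$. The next proof uses a weighted form of Peetre's maximal function [14].

**Lemma 3.2.** *There is a function $\Xi\ge1$, depending on $W$, with*
$$|\Xi(t)-\Xi(u)|\le C|t-u|,\qquad\Xi(t)\le C\log(2+\min(|t|,D)),\qquad\int_0^{2\tau}\Xi^8dt\le CD,\tag{3}$$
*such that the following holds for every admissible detector. For each $H\in\mathcal B$ and $t\in[0,\tau]$ there are $u\ge0$ and a block $J\subset[u,u+1]$, of width at least $c/\log D$, with*
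$$|H(t)|+|H'(t)|\le C\,\Xi(t)^2\,W(t)\Big(\frac D{\langle t\rangle}\Big)^{1/2}\frac{|\theta_J(H)|}{\langle u-t\rangle^2}.\tag{4}$$

**Proof.** Let $\phi$ be the convolution of $\log W$ with a fixed smooth probability density supported in $[-1,1]$. Then $|\phi-\log W|\le C$, and the first three derivatives of $\phi$ are bounded by $C$. Moreover $|\phi'(t)|\le C\langle t\rangle/D$, and $\phi'$ vanishes for $|t|>\tau+1$. Define $\Xi=1+|\chi|$, where
$$\chi(t)=\frac1\pi\int_0^\infty\frac{\phi(t+v)+\phi(t-v)-2\phi(t)}{v^2}\,dv=\frac1\pi\int_0^\infty\frac{\phi'(t+v)-\phi'(t-v)}v\,dv.$$

Differentiating the first integral gives $|\chi'|\le C$. In the second integral the ranges $v\le1$ and $v\ge2\langle t\rangle$ contribute at most $C$. The remaining range contributes at most $C\log(2\langle t\rangle)$, and also at most $C\log D$ because of the support of $\phi'$. Finally, $\chi$ is the Hilbert transform of $\phi'$ up to sign, so M. Riesz's theorem gives $\int\chi^8\le C\int\phi'^8\le CD$. This proves (3).

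Comparing $y/(v^2+y^2)$ with $y/v^2$ and using $|\phi''|\le C$, we see that the Poisson integral of $\phi$ at $v+iy$ is at most
$$\phi(v)+y\,\Xi(v)+Cy^2.\tag{5}$$

Fix $H\ne0$ and $t$, and put
$$G=\max_{v\in\mathbb R}\frac{|H(v)|}{W(v)\langle v-t\rangle^4}.$$
The function $H(z)e^{i\sigma z}(z-t+i)^{-4}$ is bounded and analytic in the upper half-plane. Its modulus on the real line is at most $CGe^\phi$. By Poisson majorisation, (5) and reflection, $|H(z)|\le CGW(v)\langle v-t\rangle^4$ whenever $v$ is real and $|z-v|\le1/\Xi(v)$. Cauchy's estimate gives
$$|H'(v)|\le CG\,\Xi(v)W(v)\langle v-t\rangle^4.\tag{6}$$

Since $H$ and $W$ are even, the maximum $G$ is attained at some $u\ge0$. By (6), $H/H(u)\ge1/2$ on $[u,u+l]$, where $l=c/\Xi(u)\le1$. By (2) and (3), each cell meeting this interval has width at most $l/4$, provided $\varepsilon_0$ is small. The interval therefore contains a block $J$ of width at least $l/2$, and $|J|\ge cl^2\langle u\rangle/D$. Hence
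$$|\theta_J(H)|\ge cG\,\langle u-t\rangle^4\,\Xi(u)^{-1}(\langle u\rangle/D)^{1/2}.$$
Now $\Xi(u)\le C\Xi(t)\langle u-t\rangle$ and $\langle t\rangle\le\langle u\rangle\langle u-t\rangle$. Inserting the resulting bound on $G$ into (6) at $v=t$, and into $|H(t)|\le GW(t)$, proves (4). $\square$

### 3.2. Localisation

Fix an admissible detector. For $Q_0\in\mathcal Q$, let $\mathcal N(Q_0)$ consist of the $Q\in\mathcal Q$ such that
$$\big|\sqrt{m_J(Q)}-\sqrt{m_J(Q_0)}\big|\le2\log D\quad\text{for all observed blocks }J.\tag{7}$$
Let $\hat Q$ be any member of $\mathcal Q$ with $|\sqrt{X_J}-\sqrt{m_J(\hat Q)}|\le\log D$ for all such blocks, and let it be arbitrary if there is none. Chernoff's bound gives $P(|\sqrt{X_J}-\sqrt{m_J(Q)}|>u)\le2e^{-u^2}$. There are at most $D^6$ blocks, so
$$P\big(Q\in\mathcal N(\hat Q)\big)=1-o(1).\tag{8}$$

In the next four lemmas $Q\in\mathcal N(Q_0)$. We write $\lambda=\lambda_Q$, $m^0_J=m_J(Q_0)$, and
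$$h=\lambda-\lambda_0,\qquad H(t)=h(t^2/D),\qquad S=1+\sup|H|/W_1<\infty.$$

**Lemma 3.3.** *The constants $A$ and $\sigma$ can be chosen, depending only on $b$, so that some $\tilde H\in\mathcal B$ satisfies*
$$|H-\tilde H|+|H'-\tilde H'|+|H|1_{\{|t|\ge\tau\}}\le Se^{-D}W_1,\tag{9}$$
*and so that $\int_T^\infty(\sqrt\lambda-\sqrt{\lambda_0})^2dx\le S^2e^{-D}$.*

**Proof.** We begin with the two tail bounds. In Case I they follow from $\lambda,\lambda_0\le be^{D-x}$.

In Case II let $\alpha$ be the smallest atom of $Q+Q_0$. We claim that, for some $\eta=\eta(b)\in(0,1/4]$,
$$\lambda_0(x)\ge(n/D)\,e^{-(2\alpha-4\eta)x}.\tag{10}$$
For class (C) take $\eta=(2-b)/4$.

For class (B), let $\beta$ be the smallest atom of $Q_0$. The order restriction gives $\lambda_0\ge(n/D)e^{-\beta x}$. If $\alpha<\beta$, it also gives $\lambda\ge(n/D)e^{-\alpha x}$, while $\lambda_0\le bne^{-\beta x}$. The layer containing $x=D/(2b)$ has mean at least $e^{D/3}$ under $Q_0$. By (7), therefore, $\lambda\le C\lambda_0$ at that point, and so $\beta-\alpha=O(\log D/D)$. Thus (10) holds with $\eta=1/8$.

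The sum $h$ has at most $2D$ terms, and $\sup|h|\le CS\sqrt n$. Lemma 3.1 and (10) give
$$|h(x)|\le C^DS\sqrt n\,e^{-(\alpha-\eta)x},\qquad|h(x)|/\sqrt{\lambda_0(x)}\le C^DSe^{-\eta x},$$
with $C$ independent of $A$. A large $A$ now gives both tail bounds.

Next, the Fourier transform of $H$ is
$$\hat H(\xi)=n\int\sqrt{\pi D\mu}\;e^{-D\xi^2/(4\mu)}\,d(Q-Q_0)(\mu).$$
It satisfies $|\hat H(\xi)|\le C^DS\sqrt n\,e^{-D\xi^2/(8b)}$. In Case I this is immediate. In Case II we have $\sup|\hat H|\le\int|H|\,dt\le C^DS\sqrt n$, and we apply Lemma 3.1 in the variable $D\xi^2/4$, with rates in $[1/b,1]$.

Define $\tilde H$ by restricting $\hat H$ to $[-\sigma,\sigma]$. Since $W_1\ge\sqrt n\,e^{-bAD/2}$, a large $\sigma$ gives (9). $\square$

**Lemma 3.4.** *We have $S\le D$, and on $[0,\tau]$*
$$|H|+|H'|\le MW_1,\qquad M(t)=C\,(D/\langle t\rangle)^{1/2}\log^5D.$$

**Proof.** Apply Lemma 3.2 to $\tilde H$ with $\Lambda=1$. The block $J$ satisfies $\int_JW_1^2dx\ge c/\log D$. Indeed, if $u\ge D/(2\sqrt b)$ then $|J|\ge c/\log D$, and otherwise $\lambda_0\ge e^{D/2}/2$ on $J$.

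By (7) it follows that $|\theta_J(H1_{[0,\tau]})|\le C\log^3D$. By (9),
$$|\theta_J(\tilde H-H1_{[0,\tau]})|\le Se^{-D}|J|^{1/2}\le CSe^{-D}\langle u-t\rangle^{1/2}.$$
Thus (4) and (9) give, on $[0,\tau]$,
$$|H|+|H'|\le C\,W_1\,(D/\langle t\rangle)^{1/2}\log^2D\,(\log^3D+Se^{-D}).$$
Together with the tail bound in (9), this yields $S\le C\sqrt D\log^5D+S/2$. Both assertions follow. $\square$

### 3.3. Reconstruction of the absorption depths

From now on $\Lambda=D^{100}$. Let $\mathcal Z_1$ be the union of the layers with $\lambda_0(x_i)\ge\Lambda$, and let $\mathcal Z_0\supset\mathcal Z_1$ be the union of those with $\lambda_0(x_i)\ge\Lambda^{1/2}$. The *refined detector* is obtained by cutting each layer in $\mathcal Z_1$ into $\lceil D\rceil$ subcells of equal width.

**Lemma 3.5.** *Over $\mathcal N(Q_0)$ the refined detector has deficiency $o(1)$.*

**Proof.** Place the points counted in each cell independently, with density proportional to $\lambda_0$ on that cell. Beyond $T$, generate a Poisson process with intensity $\lambda_0$. The latter step has error $o(1)$ by Lemmas 3.3 and 3.4.

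On $[0,\tau]$ put
$$\zeta=(\log(\lambda/\lambda_0))'=\big(H'-H(\log\lambda_0)'\big)/\lambda.$$
Then $|\zeta|\le C$ and $|\zeta|\le CMW_1/\lambda$. If $\lambda\ge M^2$, the inequality $W_1^2\le\lambda+1+MW_1$ implies $W_1^2\le5\lambda$. Hence in all cases $\lambda\zeta^2\le C\min(\lambda,M^2)$.

On a cell $I$ of width $w_I$, the squared Hellinger distance between the true and the simulated density is at most $Cw_I^2\sup_I\zeta^2$. Squared Hellinger distance is subadditive over independent points. The square of the total error on $[0,T]$ is therefore at most
$$C\sum_Iw_I^2\int_I\min(\lambda,M^2)\,dx.$$

The subcells contribute at most $CD^{-2}\int_0^TM^2dx\le CD^{-1}\log^{10}D$. The other cells, if there are any, fill an interval $(x',T]$ with $\lambda_0(x')\le C\Lambda$. This forces $x'\ge D/(2b)$. On that interval $w_I\le C\log^{-6}D$, $M\le C\log^5D$ and $\lambda(x)\le C\Lambda e^{-(x-x')}$. These cells contribute at most $C\log^{-12}D\cdot\log^{11}D=o(1)$. $\square$

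It remains to simulate the refined counts. In $L^2(\lambda_0dx)$, let $\mathcal U$ be spanned by the indicators of the layers in $\mathcal Z_0$. Let $\mathcal V$ be its orthogonal complement in the span of the indicators of the refined cells in $\mathcal Z_0$. Write $\vartheta$ and $\vartheta_1$ for the projections of $h/\lambda_0$ on $\mathcal U$ and $\mathcal V$. For integers $p\ge0$ put
$$B_p=\sum_{i\le k,\ \lfloor t_i\rfloor=p}w_i^3\,\Xi(t_i)^4.$$

**Lemma 3.6.** *There is a linear map $L:\mathcal U\to\mathcal V$, not depending on $Q$, such that $|\vartheta_1-L\vartheta|=o(1)$. Its operator and Hilbert–Schmidt norms satisfy*
$$\|L\|_{\rm op}^2\le C\max_pB_p,\qquad\|L^*L\|_{\rm HS}^2\le C\sum_pB_p^2.$$

**Proof.** Let $\nu$ be a subcell of a layer $I_i\subset\mathcal Z_1$. For a function $F$, let $v_\nu(F)$ be the average of $F/\lambda_0$ over $\nu$ minus its average over $I_i$, both taken with respect to $\lambda_0dx$. Then $\vartheta_1=\sum_\nu v_\nu(H)1_\nu$, and
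$$|v_\nu(F)|\le Cw_i\sup_{I_i}(|F|+|F'|)/\lambda_0(x_i).\tag{11}$$

Write $\theta_j=\theta_{I_j}$. By Cauchy–Schwarz, $\theta_J^2\le\sum_{I_j\subset J}\theta_j^2$. Since $W^2\le2\lambda_0$ on $\mathcal Z_1$, (4) and (11) give, for $F\in\mathcal B$,
$$v_\nu(F)^2\le\beta_i^2\sum_{j\ge1}\frac{\theta_j(F)^2}{\langle t_j-t_i\rangle^4},\qquad\beta_i^2=\frac{Cw_i^2\,\Xi(t_i)^4D}{\langle t_i\rangle\lambda_0(x_i)}.$$
The sum is finite, because $\sum_j|I_j|\langle t_j-t_i\rangle^{-4}\le C$. By the Hahn–Banach theorem there are numbers $L_{\nu j}$ such that
$$v_\nu(F)=\sum_jL_{\nu j}\theta_j(F)\quad(F\in\mathcal B),\qquad\sum_jL_{\nu j}^2\langle t_j-t_i\rangle^4\le\beta_i^2.\tag{12}$$
Note also that $m^0_{I_i}\beta_i^2\le Cw_i^3\Xi(t_i)^4$.

The functions $e_j=1_{I_j}/(m^0_{I_j})^{1/2}$, for $I_j\subset\mathcal Z_0$, form an orthonormal basis of $\mathcal U$. We have $\theta_j(H)=\kappa_j(\vartheta,e_j)$, where $\kappa_j\in(0,1]$ does not depend on $Q$. Define $L_0e_j=\kappa_j\sum_\nu L_{\nu j}1_\nu$, and let $L$ be $L_0$ followed by projection on $\mathcal V$.

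On $\nu$, the function $\vartheta_1-L_0\vartheta$ equals
$$v_\nu(H-\tilde H)+\sum_jL_{\nu j}\,\theta_j(\tilde H-H1_{\mathcal Z_0}).$$
On layers outside $\mathcal Z_0$ we have $|H|\le DW_1\le CD\Lambda^{1/4}$. Together with (9), this gives $|\tilde H-H1_{\mathcal Z_0}|\le CD^{-24}W$ for all $t\ge0$. By (9), (11) and (12), the displayed expression is at most $CD^{-24}\beta_i$ in modulus. Hence $|\vartheta_1-L\vartheta|^2\le CD^{-48}\sum_pB_p=o(1)$.

Finally, write $L_0$ as a matrix in the bases of normalised indicators. Consider the submatrix with $\lfloor t_i\rfloor=p$ and $\lfloor t_j\rfloor=p+l$. By (12), its squared Hilbert–Schmidt norm is at most $C\langle l\rangle^{-4}B_p$. For fixed $l$ these submatrices have disjoint rows and disjoint columns. Their sum therefore has operator norm at most $C\langle l\rangle^{-2}(\max_pB_p)^{1/2}$, and Schatten $4$-norm at most $C\langle l\rangle^{-2}(\sum_pB_p^2)^{1/4}$. Summing over $l$ proves both bounds, since $\|L^*L\|_{\rm HS}$ is the square of the Schatten $4$-norm of $L$. $\square$

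We call the detector $x_i=AD(i/k)^2$ *graded*. Its thicknesses are proportional to $1,3,5,\dots$.

**Theorem 3.7.** *For each of the classes (A), (B), (C), and for $k\le D^3$, the graded detector has deficiency at most $CD^{5/2}/k^2+o(1)$. The detector with $k$ identical layers of thickness $AD/k$ has deficiency at most $CD^2/k+o(1)$.*

**Proof.** Consider an admissible detector, one half of the beam, and $Q\in\mathcal N(Q_0)$.

There are at most $2D^4$ refined cells in $\mathcal Z_0$. Each has length at least $D^{-9}/4$, and hence mean at least $D^{41}/4$ under $Q_0$. By Lemma 3.4, (1) applies with $R=CD$ to these cells and to the layers in $\mathcal Z_0$. Up to an error $o(1)$ in both directions, the original and the refined counts in $\mathcal Z_0$ are therefore equivalent to
$$N(\vartheta,I)\ \text{ on }\mathcal U\qquad\text{and}\qquad N(\vartheta+\vartheta_1,I)\ \text{ on }\mathcal U\oplus\mathcal V,$$
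respectively. The counts outside $\mathcal Z_0$ are independent of these, and we leave them unchanged. Put $\Gamma y=y+Ly$. By Lemmas 3.5 and 3.6, it suffices to perform the transformation
$$N(\vartheta,I)\longrightarrow N(\Gamma\vartheta,I).\tag{13}$$

Given $Y\sim N(\vartheta,I)$, output $\Gamma Y+Z^\perp$, where $Z^\perp$ is an independent standard normal vector in the orthogonal complement of $\Gamma\mathcal U$. The mean is correct. The eigenvalues of the covariance are those of $I+L^*L$, together with ones. By Pinsker's inequality the error is at most $\|L^*L\|_{\rm HS}$. Now (8), Lemma 2.1 and superposition of the two halves give
$$\delta\le C\Big(\sum_pB_p^2\Big)^{1/2}+o(1).$$

For the graded detector we may assume $k\ge D^{5/4}$, since otherwise the bound is trivial. Then $w_i=\tau/k$, the detector is admissible, and (3) gives $\sum_pB_p^2\le C(\tau/k)^4D$.

For identical layers we may likewise assume that $\varepsilon=2\tau/\sqrt k\le\varepsilon_0$. Here $t_i=\tau\sqrt{i/k}$ and $\tau/(2k)\le w_i\le\varepsilon/\langle t_i\rangle$, so the detector is admissible. By (3), $B_p\le C\varepsilon^2\langle p\rangle^{-2}\log^4(2+p)$, and hence $\sum_pB_p^2\le C\varepsilon^4$. $\square$

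## 4. A necessary number of layers

From here on $n$ is again the full exposure. We construct a family of spectra whose information is concentrated in a prescribed range of depths. Put $D=\min(s,\log n)$ and $d=\lfloor c_0D\rfloor$, where $c_0$ is a small constant. Fix $0<\eta\le1/4$ with $1+\eta<b$, and with $2+4\eta\le b$ if $b>2$.

### 4.1. A difficult family of spectra

**Lemma 4.1.** *There are rates $1=\mu_1<\dots<\mu_{s_0}<1+\eta$, with $s_0\le Cd$, that have the following property. Let $\rho$ be entire and real on $\mathbb R$, with $|\rho(u+iv)|\le e^{10d-u^2/(2d)}$ for $|v|\le d$. Then there are real $c_r$ with $\sum_r|c_r|\le C^d$ and*
$$\Big|\rho(y)-\sum_rc_re^{-(\mu_r-1)y}\Big|\le e^{-d+\eta|y|},\qquad y\in\mathbb R.$$

**Proof.** A shift of contour gives $|\hat\rho(\xi)|\le\sqrt{2\pi d}\,e^{10d-d|\xi|}$. Up to a uniform error $Ce^{-2d}$, the function $\rho$ is therefore a superposition of the functions $e^{i\xi y}$, $|\xi|\le12$, with total mass at most $C^d$.

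The map $\varphi(z)=\tan(\pi z/(4\eta))$ takes the strip $|\operatorname{Re}z|<\eta$ onto the unit disc. There $F_y(z)=\exp(-y\varphi^{-1}(z))$ is bounded by $e^{\eta|y|}$. Moreover $e^{i\xi y}=F_y(\varphi(-i\xi))$, and $|\varphi(-i\xi)|\le1-3\gamma$ for $|\xi|\le12$, with a constant $\gamma>0$.

Interpolate $F_y$ by a polynomial at equally spaced nodes $0=z_1<\dots<z_{s_0}=\gamma$. By Hermite's remainder formula, the error for $|z|\le1-3\gamma$ is at most
$$C\Big(\frac{1-2\gamma}{1-\gamma}\Big)^{s_0}e^{\eta|y|}.$$
At such $z$ the moduli of the Lagrange polynomials sum to at most $(2e/\gamma)^{s_0}$. Put $\mu_r=1+\varphi^{-1}(z_r)$, let $s_0$ be a large multiple of $d$, integrate over $\xi$, and take real parts. $\square$

Let $\psi(z)=(\sin(z/4)/(z/4))^2$. Since $|\psi(z)|\le e^{|\operatorname{Im}z|/2}$, the lemma applies to the $d$ functions
$$\rho_j(z)=e^{z/2}\,\psi(z-j)\,e^{-(z-j)^2/d},\qquad j=d+1,\dots,2d,\tag{14}$$
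and to the single function
$$\rho_0(z)=\sqrt d\;\psi(\sqrt{dz})\,e^{-z^2/d}.\tag{15}$$
Denote the resulting coefficients by $c_{jr}$.

Put $q_r=(s_0+1-r)e^{-d}$ for $r\ge2$, let $q_1=1-\sum_{r\ge2}q_r$, and let $f(y)=\sum_rq_r\mu_re^{-\mu_ry}$. With $y=x-x^*$, we use two kinds of base intensity.

- **Surface base.** Here $x^*=0$, $N=n$ and $\lambda_0=Nf$.
- **Deep base**, for $b>2$. Here $0\le x^*\le\log n/(2b)$, $N=ne^{-bx^*}/2$ and $\lambda_0(x)=Nf(y)+\kappa nbe^{-bx}$. The number $\kappa\in[1/2,1]$ is chosen so that $\int\lambda_0=n$.

In both cases $N\ge\sqrt n/2$, and for $x\ge0$
$$\lambda_0\ge Ne^{-y}/2,\qquad Ne^{-2y}/\lambda_0\le2e^{-4\eta|y|}.\tag{16}$$
We choose $c_0$ so small that $s_0+1\le s$, and that all factors $C^d$ below are at most $N^{1/20}$.

For either of the families (14) and (15), put
$$a_j=\frac{\sqrt N}{\lambda_0}\sum_rc_{jr}e^{-\mu_ry},\qquad\lambda_\vartheta=\lambda_0\Big(1+\sum_j\vartheta_j(a_j-\bar a_j)\Big),\qquad|\vartheta|\le d,$$
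where $\bar a_j=n^{-1}\int a_j\lambda_0$. This perturbation preserves the atoms and the total mass. It changes each weight by a relative amount of at most $C^dN^{-1/2}\le N^{-2/5}$. Thus $\lambda_\vartheta$ comes from a spectrum in $\mathcal Q_s$. For the surface base the spectrum lies in $\mathcal Q_s^\downarrow$, because consecutive base weights have ratio at least $1+1/s_0$.

### 4.2. The lower bound

Let $\Phi$ be the standard normal distribution function.

**Lemma 4.2.** *Consider a detector with $k\le\log^3n$ layers.*

*(i) If $k'$ of its boundaries lie in $(x^*+d,x^*+2d)$, its deficiency over the family built from (14) is at least*
$$2\Phi\big(cd^{5/2}/(k'+d)^2\big)-1-o(1).$$

*(ii) If $x_1\ge\epsilon/d$ with $0<\epsilon\le1$, its deficiency over the family built from (15) and the surface base is at least $c\epsilon^3-o(1)$.*

**Proof.** By Lemma 4.1 and (16), $a_j$ differs from $\sqrt Ne^{-y}\rho_j/\lambda_0$ by $O(e^{-d})$ in $L^2(\lambda_0)$. For (14) we have $e^{-y/2}|\rho_j(y)|\le C\langle y-j\rangle^{-2}$, and for (15) we have $\int_0^\infty\rho_0^2\le C$. Hence the Gram matrix of the $a_j$ has norm at most $C$.

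For a partition $\mathcal P$ of $[0,\infty)$, let $\mathcal I_{\mathcal P}$ be the Gram matrix of the cell averages of the $a_j-\bar a_j$. Its trace falls short of the ungrouped value by
$$\ell(\mathcal P)=\sum_j\sum_{I\in\mathcal P}\min_{z\in\mathbb R}\int_I(a_j-z)^2\lambda_0\,dx.$$

Let $\mathcal P$ consist of the layers and the extra cell $(x_k,\infty)$, which can only help the detector. It has a refinement $\mathcal P'$ with at most $N^{1/10}$ cells and $\ell(\mathcal P')=o(1)$. Indeed, $a_j^2\lambda_0\le C^de^{-2\eta|y|}$, so the range $|y|>C_1d$ is negligible for large $C_1$. On the remaining range $|da_j/dx|\le C^dN^{-1/2}$ and $\lambda_0\le C^dN$, so a grid of mesh $e^{-C_2d}$ suffices for large $C_2$.

For either partition, the counts are equivalent up to $o(1)$ to a linear normal model with the corresponding information matrix. To see this, consider first the cells with base mean $m^0<N^{1/2}$. For these, $\sum(m-m^0)^2/m^0\le N^{1/10+1/2-4/5}=o(1)$, so in both models they can be simulated without knowing $\vartheta$. For the other cells, (1) with $R=Cd$ gives a total error $O(dN^{1/10-1/4})$.

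Give $\vartheta$ the standard normal prior. Restricting it to $|\vartheta|\le d$ changes probabilities by $o(1)$. In the two normal models the posterior covariances are $\Sigma=(I+\mathcal I_{\mathcal P})^{-1}$ and $\Sigma'=(I+\mathcal I_{\mathcal P'})^{-1}$. By Anderson's lemma [1], the posterior mean maximises the probability of $|\hat\vartheta-\vartheta|^2\le u$. With $Z$ standard normal, we obtain for every $u$
$$\delta\ge P(Z^T\Sigma'Z\le u)-P(Z^T\Sigma Z\le u)-o(1).$$

Since $0\le\mathcal I_{\mathcal P}\le\mathcal I_{\mathcal P'}\le CI$, both covariances have eigenvalues in $[c,1]$, and $\operatorname{tr}\Sigma-\operatorname{tr}\Sigma'\ge c\,\ell(\mathcal P)-o(1)$. For the $d$-dimensional family, take $u$ midway between the traces and apply the Berry–Esseen theorem. For the one-dimensional family, take $u=1$. This gives, respectively,
$$\delta\ge2\Phi\big(c\,\ell(\mathcal P)/\sqrt d\big)-1-o(1)\qquad\text{and}\qquad\delta\ge c\,\ell(\mathcal P)-o(1).$$

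It remains to bound $\ell(\mathcal P)$ from below. We have $\lambda_0=Ne^{-y}(1+O(e^{-cd}))$ for $y\ge d$, and for all $y\ge0$ with the surface base. On these ranges $a_j=N^{-1/2}\rho_j$ up to an error $O(e^{-cd})$ in $L^2(\lambda_0)$.

In (14), $d\rho_j/dy\ge e^{y/2}/4$ on $[j-1,j]$. The integers and the layer boundaries cut the range $d\le y\le2d$ into at most $k'+d$ intervals $J$. Using on each of them the corresponding index $j$, we get
$$\ell(\mathcal P)\ge c\sum_J|J|^3-o(1)\ge\frac{cd^3}{(k'+d)^2}-o(1),$$
which proves (i).

In (15), $d\rho_0/dy\le-cd^{3/2}$ on $[0,1/d]$. The interval $[0,\epsilon/d]$ alone gives $\ell(\mathcal P)\ge c\epsilon^3-o(1)$, which proves (ii). $\square$

We can now state the main result.

**Theorem 4.3.** *For each of the classes (A), (B), (C), as $D\to\infty$,*
$$2\Phi\big(cD^{5/2}/k^2\big)-1-o(1)\le\delta_k\le CD^{5/2}/k^2+o(1).$$
*In particular, $\delta_k\to0$ if and only if $k/D^{5/4}\to\infty$, and $\delta_k\to1$ if $k/D^{5/4}\to0$. For identical layers, $\delta_k^=\to0$ if and only if $k/D^2\to\infty$.*

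**Proof.** The upper bounds follow from Theorem 3.7, using at most $\lfloor D^3\rfloor$ of the permitted layers.

The surface families belong to all three classes; for (A) take $s\ge\log n$. The lower bound is trivial when $k>\log^3n$. Otherwise it follows from Lemma 4.2(i), since $k'\le k$. For $k\le d$ that lemma already gives $1-o(1)$.

Finally, suppose that $k\le d^2/\epsilon$ along a subsequence, for a fixed $\epsilon\in(0,1]$, and consider identical layers. If their thickness is at least $\epsilon/d$, Lemma 4.2(ii) bounds the deficiency away from zero. If it is smaller, then $x_k<d$, and Lemma 4.2(i) applies with $k'=0$. $\square$

## 5. Spectra without the order restriction

The order restriction entered the upper bound only through (10). When $b>2$ and the restriction is dropped, a weak but penetrating component can emerge from beneath a strong one deep inside the detector. The layers must then be thin over a range of depths of order $\log n$.

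**Theorem 5.1.** *Let $b>2$, $2\le s\le\log n$ and $n\to\infty$, and consider the class $\mathcal Q_s$.*

*(i) If $k\ge s^{1/4}\log n\,(\log\log n)^6$, then $\delta_k\to0$.*

*(ii) If $s\to\infty$, then $\delta_k\ge2\Phi(cs^{1/2}\log^2n/k^2)-1-o(1)$. Thus $\delta_k\to0$ requires $k/(s^{1/4}\log n)\to\infty$.*

*(iii) If $k=o(\log n)$, then $\liminf\delta_k\ge1/2$, even for $s=2$.*

**Proof.** (i) We use Case I of Section 3, with $D=\log n$ and the graded detector with $\min(k,\lfloor D^3\rfloor)$ layers. This detector is admissible. Lemma 3.6 and (3) give $\|L\|_{\rm op}^2\le Cs^{-1/2}\log^{-8}D$. As in Theorem 3.7, it suffices to perform (13) with error $o(1)$.

We first show that the set of possible $\vartheta$ has a $1$-net with at most $D^{Cs}$ points. There are at most $D^3$ coordinates $(\vartheta,e_j)$, each bounded by $CD$. Since $\mu_rx_j\le bAD$, Taylor expansion approximates each coordinate within $D^{-2}$ by a polynomial $\pi_j$ of degree at most $CD$ in the $2s$ variables $q_r,\mu_r$. The signs of the polynomials $\pi_j-lD^{-2}$, for integers $|l|\le CD^3$, determine $\vartheta$ within distance one. By [15, 20], a collection of $m$ polynomials of degree at most $p$ in $v\le m$ variables has at most $(Cpm/v)^v$ sign patterns. This gives the net.

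By adding and subtracting an independent standard normal vector, split the observation into two independent $N(\vartheta,2I)$ vectors. Let $\hat\vartheta$ be the net point nearest to one of them. The usual union bound for least squares over a finite set gives $E|\hat\vartheta-\vartheta|^2\le Cs\log D$.

The map $\Gamma_0=\Gamma(I+L^*L)^{-1/2}$ is an isometry, and $\|\Gamma-\Gamma_0\|_{\rm op}\le\|L\|_{\rm op}^2$. For a net point $\vartheta_0$, consider the kernel
$$Y\longmapsto\Gamma\vartheta_0+\Gamma_0(Y-\vartheta_0)+\sqrt2\,Z^\perp.$$
It transforms $N(\vartheta,2I)$ into $N(\Gamma\vartheta,2I)$ with error at most $\|L\|_{\rm op}^2|\vartheta-\vartheta_0|$. Apply Lemma 2.1 and average the two outputs. This performs (13) with error at most $C\|L\|_{\rm op}^2\sqrt{s\log D}=o(1)$.

(ii) We may assume $k\le\log^3n$. Use the deep base with $x^*$ among the multiples of $d$ in $[0,\log n/(2b)]$. The corresponding windows in Lemma 4.2(i) are disjoint, so one of them has $k'\le2bdk/\log n$. For this window,
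$$d^{5/2}/(k'+d)^2\ge cs^{1/2}/(1+k/\log n)^2.$$
This gives the claim for $k\ge\log n$, and it gives $\delta_k\to1$ for smaller $k$.

(iii) Fix $b'\in(2,b)$ and any sequence of detectors with $k=o(\log n)$. There is a point $x^*\in[\log n/b,\log n/b']$ whose distance $\omega$ from $\{x_0,\dots,x_k\}$ tends to infinity. Put $\mu=\log n/x^*$ and $q=\omega e^{x^*}/n$, and compare
$$Q_0=\delta_\mu\qquad\text{and}\qquad Q_1=(1-q)\delta_\mu+q\delta_1.$$
The number of points beyond $x^*$ has mean $1$ under $Q_0$ and mean at least $\omega$ under $Q_1$. Hence $\|P_{Q_0}-P_{Q_1}\|\to1$.

For the counts, the factor $1-q$ is negligible, because $nq^2=\omega^2e^{-(\mu-2)x^*}\to0$. Consider the layers that start before $x^*$. By Cauchy–Schwarz, the added component contributes to $\sum(m-m^0)^2/m^0$ over these layers at most
$$\int_0^{x^*-\omega}\frac{(nqe^{-x})^2}{n\mu e^{-\mu x}}\,dx+\frac{(\omega e^{\omega})^2}{e^{\mu\omega}/2}\le C\omega^2e^{-(b'-2)\omega}\to0.$$
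The second term accounts for the rest of the layer containing $x^*$, if there is one. All other layers lie beyond $x^*+\omega$, where the added component has expected count $\omega e^{-\omega}\to0$.

Thus $\|P'_{Q_0}-P'_{Q_1}\|\to0$. The triangle inequality gives $2\delta\ge\|P_{Q_0}-P_{Q_1}\|-\|P'_{Q_0}-P'_{Q_1}\|$, and the result follows. $\square$

## 6. Discussion and conclusions

The number of layers that identifies a spectrum is smaller than the number that retains its information. If $s\to\infty$ with $s\le\log n$, Theorem 4.3 shows that a detector with $2s-1$ layers has deficiency tending to one, however the layers are placed. On the other hand, slightly more than $(\log n)^{5/4}$ graded layers suffice for all spectra in the band. Asymptotic results for bounded losses in the exponential mixture model then carry over to the counts.

The order restriction of [2] also affects the design of the instrument. Fix $\epsilon>0$ and apply Theorem 3.7 with $s$ replaced by $\max(s,s_\epsilon)$, for a large $s_\epsilon$. This gives a single detector with at most $C_\epsilon s^{5/4}$ layers whose deficiency over $\mathcal Q_s^\downarrow$ is at most $\epsilon$ for all sufficiently large $n$. By Theorem 5.1(iii), no fixed detector does this over $\mathcal Q_2$ when $b>2$ and $\epsilon<1/2$.

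Some questions remain open. We have not determined the exact order in Theorem 5.1, where a factor $(\log\log n)^6$ separates the bounds, nor the threshold for unordered spectra at $b=2$. The constants have not been optimised. It would also be of interest to let the band grow with $n$, and to allow for scattering between the layers.
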